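\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[framemethod=tikz]{mdframed}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\paragraph}[1]{\vspace{0.15cm}\noindent{\bf #1}:}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Aff}{\mathbb{A}}
\newcommand{\Hyp}{\mathbb{H}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{The 2-Choices Consensus Dynamics on Strong Expanders, Against an Adaptive Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the $O(k\log n)$ consensus bound of Ghaffari and Lengler from the complete graph to sufficiently strong expanders, including some of bounded degree, while keeping nearly all of its tolerance to an adversary.

\medskip
Each of $n$ nodes holds one of $k$ opinions. In every round of the 2-Choices dynamics, each node samples two neighbors and adopts their opinion if they agree. An adaptive adversary then overwrites the opinions of up to $F$ nodes. On the complete graph, almost all nodes agree on a valid opinion within $O(k\log n)$ rounds, with high probability, if $k\le c\sqrt{n/\log n}$ and $F\le c\sqrt n/k^{1.5}$ for a small constant $c$. On sparse expanders, earlier analyses needed an initial lead for one opinion.

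\medskip
For $k$ and $F$ in the same range, we prove the same guarantee, from every initial configuration, on every regular graph whose second absolute eigenvalue $\lambda$ is small enough. Without an adversary, $\lambda\le ck^{-12}$ suffices. For any $\delta\in(0,1/2]$, a bound $\lambda\le k^{-O(1/\delta)}$, independent of $n$, suffices against $F\le n^{1/2-\delta}$ corruptions per round. For $k\le n^{1/5}$, the time bound is optimal on each of these graphs.
\end{abstract}

\section{Introduction and Related Work}

Ghaffari and Lengler~\cite{GL} showed that a very simple sampling rule brings a fully connected system to consensus in optimal time, even while an adversary keeps corrupting nodes. We show that strong expansion can take the place of full connectivity. We begin with the model.

\paragraph{The Dynamics} A \emph{network} on a set $V$ of $n$ nodes is a doubly stochastic matrix $P$. The main example is the random walk matrix of a regular graph. Let $\Pi$ be the matrix with all entries $1/n$, and let $\lambda=\|P-\Pi\|_{2\to2}$. For a regular graph, $\lambda$ is the second largest absolute eigenvalue. The complete graph with loops, which is the setting analyzed in~\cite{GL}, has $\lambda=0$.

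Each node holds an opinion in $\{1,\dots,k\}$, where $k\ge2$. In each synchronous round, node $u$ draws two independent samples from $P(u,\cdot)$. If they hold the same opinion, $u$ adopts it. Otherwise $u$ keeps its own.\footnote{The first version of~\cite{GL} calls this rule 3-majority. That name now usually denotes a different rule with three random samples, which we do not treat.}

After each round, an \emph{$F$-bounded adversary}, who knows the network and the whole history, gives arbitrary opinions in $\{1,\dots,k\}$ to at most $F$ nodes. An opinion is \emph{valid} if some node holds it initially. Thus $k$ also counts the non-valid opinions available to the adversary; the analysis in~\cite{GL} lumps these into one additional opinion. Throughout, \emph{with high probability} (w.h.p.) means with probability $1-O(n^{-2})$, and logarithms are natural.

\subsection{Prior Analysis and Ours}

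\paragraph{Prior Analysis} On the complete graph, Doerr et al.~\cite{DGMSS} proved convergence in $O(\log n)$ rounds for $k=2$. Ghaffari and Lengler~\cite{GL} proved the bound $O(k\log n)$ for $k=O(\sqrt{n/\log n})$ and $F=O(\sqrt n/k^{1.5})$. Without an adversary, Shimizu and Shiraga~\cite{SS25} extended it to $k=o(n/\log^2n)$, and D'Archivio~\cite{DA} determined the time from each initial configuration up to logarithmic factors.

On regular expanders, Cooper et al.~\cite{CRRS} proved fast convergence when the largest opinion, of size $A_1$, leads by $\Omega(n\max\{\lambda,\sqrt{\log n/A_1}\})$ nodes. For bounded degree this lead is linear in $n$. For arbitrary initial configurations, Shimizu and Shiraga~\cite{SS20} proved an $O(\log n)$ bound when $k=2$ and $\lambda=O(n^{-1/4})$, which forces degree $\Omega(\sqrt n)$. Neither result has an adversary. The case of $k\ge3$ opinions on expanders, from an arbitrary start, is posed as an open problem in~\cite[Section 2.5]{SS25}.

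\medskip
\begin{mdframed}[hidealllines=true,backgroundcolor=gray!20]
\paragraph{Our Contribution} We prove the $O(k\log n)$ bound on all sufficiently strong expanders. It holds w.h.p., from every initial configuration, and against an adaptive adversary.
\end{mdframed}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Suppose that $k\le c\sqrt{n/\log n}$, that $F\le c\sqrt n/k^{1.5}$, and that for some $\delta\in(0,1/2]$,
\begin{equation}\label{eq:hyp}
\lambda^{2\delta}\,\Gamma\le c\,k^{-12},\qquad\text{where }\Gamma=1+F^{1-\delta}n^{\delta-1/2}.
\end{equation}
Then, for every initial configuration and every $F$-bounded adversary, w.h.p.\ there is a valid opinion that is held by all but $C(F+\log n)$ nodes in every round $t$ with $Ck\log n\le t\le n^2$. If $F=0$, it is held by all nodes.
\end{theorem}

Within the stated range of $k$ and $F$, condition~\eqref{eq:hyp} covers the following cases.
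\begin{itemize}
\item \emph{No adversary.} With $\delta=1/2$, it is enough that $\lambda\le ck^{-12}$.
\item \emph{Bounded degree.} If $F\le n^{1/2-\delta}$, then $\Gamma\le2$, and it is enough that $\lambda\le(ck^{-12}/2)^{1/(2\delta)}$. For fixed $k$ and $\delta$, almost all regular graphs of a sufficiently large constant degree qualify~\cite{Fr}.
\item \emph{The full adversary of~\cite{GL}.} If $\lambda\le ck^{-12}n^{-1/4}/2$, every $F\le c\sqrt n/k^{1.5}$ is allowed. The case $\lambda=0$ is the bound of~\cite{GL}.
\end{itemize}
The exponent $1/2$ in the budget cannot be increased. On the complete graph with two tied opinions, Hoeffding's inequality shows that $O(\sqrt{n\log n})$ corruptions per round restore the tie for $n^2$ rounds, w.h.p. The next theorem shows that the time bound is tight, and that $\lambda$ must decrease polynomially with $k$.

\begin{theorem}\label{thm:lower}
Let $F=0$.
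\begin{enumerate}
\item[(a)] Under the assumptions of Theorem~\ref{thm:main}, if $k\le n^{1/5}$ and the initial opinions are independent and uniform, then w.h.p.\ consensus takes more than $(k\log n)/100$ rounds.
\item[(b)] If $k\ge25$ divides $n$, there are a (weighted) network with $\lambda=5/\sqrt k$ and an initial configuration from which consensus within $t$ rounds has probability at most $tk^2e^{-n/k^5}$.
\end{enumerate}
\end{theorem}

We have not optimized the exponent $12$ or the constants. We do not know whether $\lambda\le c/\sqrt k$ suffices when $F=0$.

\subsection{Other Related Work}

Stabilizing consensus with many opinions and no initial lead was studied by Becchetti et al.~\cite{BCNPT}. The study of 2-Choices on expanders goes back to Cooper, Els\"asser and Radzik~\cite{CER}. Long-lived disagreement on clustered graphs, the effect behind Theorem~\ref{thm:lower}(b), was analyzed by Cruciani, Natale and Scornavacca~\cite{CNS}.

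Several of our ingredients are borrowed. The plan of separating strong opinions pair by pair comes from~\cite{GL}, and we track additive gaps as in~\cite{SS25}. The one-round spectral estimates and the endgame are of the kind used in~\cite{CRRS}. Replacing an empirical distribution by an external parameter is standard for mean-field particle systems~\cite{Sz}. So is writing a time average as a martingale plus a correction~\cite{KV}. Our norms are built on Bargmann's space of holomorphic functions~\cite{Ba}. Contraction in a Fourier-type norm is a known route to ergodicity of noisy cellular automata; see~\cite{MST}.

\section{Analysis Intuition and Outline}

From now on the assumptions of Theorem~\ref{thm:main} hold. We use $\lambda$ only as an upper bound on $\|P-\Pi\|$, so we may assume $\lambda>0$. Note that $\lambda\le\lambda^{2\delta}\le ck^{-12}$. Set
\[
\theta=2^{-300}/k,\qquad r=1-\theta/4,\qquad T_1=\lceil C_1k\log n\rceil,\qquad T=3T_1 .
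\]
We first choose the constant $C_1$ large, so that in particular $r^{T_1/2}\le n^{-2}$. We then choose $c$ small, which also forces $n$ to be large. In the estimates below, constants hidden in $O(\cdot)$ do not depend on $c$, $C_1$ or $\delta$.

\subsection{Intuition Based on a First-Order Analysis}

Identify opinion $i$ with the $i$th unit vector of $\mathbb R^k$, and let $|\cdot|$ be the Euclidean norm. For a configuration $x=(x_u)_{u\in V}$, define
\[
p=\frac1n\sum_ux_u,\qquad y_u=\sum_v(P-\Pi)_{uv}x_v,\qquad q_u=p+y_u .
\]
So $p$ lists the fractions of the opinions, and $q_u$ is the distribution of an opinion sampled by $u$. Write $\Sigma_2=|p|^2$ and $\mu=\max_ip_i$, so that $1/k\le\Sigma_2\le\mu$. We have
\begin{equation}\label{eq:y}
|y_u|\le\sqrt2,\qquad\sum_uy_u=0,\qquad\frac1n\sum_u|y_u|^2\le\lambda^2 .
\end{equation}

Let $X_t$ be the configuration after round $t$, and let $\widetilde X_t$ be the one just before the adversary acts in that round. Given the history and $X_t=x$, the nodes update independently, and $u$ gets opinion $i$ with probability $x_{u,i}(1-|q_u|^2)+q_{u,i}^2$. Hence
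\begin{gather}
\E\,p_i(\widetilde X_{t+1})=p_i(1+p_i-\Sigma_2)+R_i(x),\label{eq:mean}\\
\text{where}\quad R_i(x)=\frac1n\sum_u\Big(y_{u,i}^2-x_{u,i}\,(2p\cdot y_u+y_u\cdot y_u)\Big).\label{eq:R}
\end{gather}
We call $R_i$ the \emph{residual}. By~\eqref{eq:y}, $|R_i|\le4\lambda$. The probability that $u$ enters or leaves opinion $i$ is at most $q_{u,i}^2+x_{u,i}|q_u|^2$. Its average over $u$ is at most $2\mu^2+4\lambda\le3\mu^2$, so
\begin{equation}\label{eq:var}
\operatorname{Var}p_i(\widetilde X_{t+1})\le3\mu^2/n .
\end{equation}

Fix $i\ne j$. Let $R_{ij}=R_i-R_j$, and let $\Delta_t$, $g_t$ and $\mu_t$ be the values of $p_i-p_j$, $p_i+p_j-\Sigma_2$ and $\mu$ at $X_t$. Then
\begin{equation}\label{eq:gap}
\big|\Delta_{t+1}-(1+g_t)\Delta_t-\xi_{t+1}\big|\le|R_{ij}(X_t)|+2F/n,
\end{equation}
where the noise $\xi_{t+1}$ is $(p_i-p_j)(\widetilde X_{t+1})$ minus its conditional mean.

On the complete graph the residual vanishes. The noise opens a gap of order $1/\sqrt{nk}$, and the factor $1+g_t$ amplifies it. On a bounded-degree graph the residual can be a constant, independent of $n$, so it might hold two opinions together. We have to exclude this.

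The reason it does not happen is symmetry. The function $R_{ij}$ changes sign when opinions $i$ and $j$ are exchanged. If the two opinions have had almost equal sizes for a long time, their arrangements in the network should be statistically alike, and $R_{ij}$ should be almost zero. We need this to precision $n^{-1/2}$, and in spite of the adversary.

\subsection{Analysis Outline}

\paragraph{Weak and Strong Opinions} Opinion $i$ is \emph{weak} if $p_i\le\frac34\mu$, and \emph{strong} otherwise. Let $\D$ be the convex set of probability vectors $a\in\mathbb R^k$ with $|a|^2\le3/4$. If two opinions are strong, then $\mu\le4/7$, and so $p\in\D$. Let $t^*$ be the largest $t\le T$ such that $p(X_s)\in\D$ for all $0\le s\le t$, with $t^*=-1$ if $p(X_0)\notin\D$.

\paragraph{Four Key Properties} Let $\eta\le1/200$ be a positive absolute constant, which we fix in Section~\ref{sec:P3}.

\begin{lemma}[Property (P1)]\label{lem:P1}
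W.h.p., for all $t\le n^2$ and all $i$,
\begin{equation}\label{eq:P1}
\big|p_i(X_{t+1})-p_i(1+p_i-\Sigma_2)\big|\le\eta\mu^2,
\end{equation}
where $p_i,\Sigma_2,\mu$ refer to $X_t$. On this event $\mu_{t+1}\ge\mu_t(1-\eta\mu_t)$, and weak opinions stay weak.
\end{lemma}

\begin{lemma}[Property (P2)]\label{lem:P2}
W.h.p., for each pair $i\ne j$ there are numbers $e_t\ge0$ with $\sum_{t\le t^*}e_t\le O(c)\,k^{-2}\,T/\sqrt n$ such that, for all $t\le t^*$,
\[
|R_{ij}(X_t)|\le O(c)\,k^{-4}\sum_{s<t}r^{t-s}|\Delta_s|+e_t+r^t .
\]
If the initial opinions are independent and uniform, this holds without the term $r^t$.
\end{lemma}

\begin{lemma}[Property (P3)]\label{lem:P3}
W.h.p., no two opinions are both strong at all times $0,\dots,T$.
\end{lemma}

\begin{lemma}[Property (P4)]\label{lem:P4}
W.h.p., if only one opinion is strong at time $T$, then from time $T+O(k\log n)$ until time $n^2$ it is held by all but $O(F+\log n)$ nodes, and by all nodes if $F=0$.
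\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By (P1), an opinion that is strong at time $T$ was strong at all earlier times. In particular it is valid. A largest opinion is always strong, so by (P3) exactly one opinion is strong at time $T$. Now apply (P4).
\end{proof}

\paragraph{Proof Styles} Properties (P1) and (P4) are routine. The main work is (P2). We introduce a \emph{driven} process, in which the vector $p$ in $q_u=p+y_u$ is replaced by an external vector. This removes the feedback that makes ties unstable. We show that the driven process contracts influences in $\ell_2$, which gives concentration and loss of memory. We also control influences in $\ell_{1/\delta}$, which limits what the adversary gains by choosing its nodes well. A union bound over coded trajectories transfers these facts to the true process. Property (P3) then follows from a logarithmic potential.

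\section{Details of the Analysis: Proving the Four Properties}

We prove (P2) and (P3) here. Properties (P1) and (P4) and Theorem~\ref{thm:lower} are proved in Appendix~\ref{app}.

\subsection{The Driven Process}

Let $\Aff$ and $\Hyp$ be the sets of vectors in $\mathbb C^k$ with coordinate sum $1$ and $0$, respectively. We write $z\cdot z'=\sum_iz_iz_i'$, without conjugation, and $z^2$ for the coordinatewise square. For $a\in\D$ and $(x,y,p)\in\Aff\times\Hyp\times\Aff$, put
\begin{gather*}
z=a+y,\qquad Z=z\cdot z,\qquad Q=(p+y)\cdot(p+y),\qquad\omega=\frac{Z-|a|^2}{1-|a|^2},\\
h=(Z-Q)\,\omega,\qquad\chi=(1-h/300)^{300},\qquad\Psi_a(x,y,p)=(1-\chi Z)\,x+\chi z^2 .
\end{gather*}
This is a polynomial map into $\Aff$, affine in $x$. In a round \emph{driven by $a$}, each node $u$ independently draws its new opinion from $\Psi_a(x_u,y_u,p)$. Let $K_af(x)$ be the expectation of $f$ after such a round, started from configuration $x$. The factor $\chi$ is there to make the rule a probability distribution while keeping it polynomial.

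\begin{lemma}\label{lem:driven}
For every configuration, every node $u$ and all $a,a'\in\D$:
\begin{enumerate}
\item[(a)] $\theta\le\chi Z\le1$, and $\Psi_a(x_u,y_u,p)$ is a probability vector;
\item[(b)] if $a=p$, the driven round is a round of 2-Choices;
\item[(c)] $|\Psi_a(x_u,y_u,p)-\Psi_{a'}(x_u,y_u,p)|=O(|a-a'|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $0\le Q\le1$ and $1/k\le Z\le(1+\sqrt2)^2\le6$. So $|h|\le144$ and $2^{-300}\le\chi\le e^{-h}$. This gives $\chi Z\ge\theta$.

We claim that $h\ge Z-1$. If $\omega\ge0$, then
\[
h\ge(Z-1)\omega=Z-1+\frac{(Z-1)^2}{1-|a|^2}\ge Z-1.
\]
If $\omega<0$, then $Z<1$ and $\omega=1-\frac{1-Z}{1-|a|^2}\ge4Z-3$. Hence $h\ge Z\omega\ge4Z^2-3Z\ge Z-1$. The claim gives $\chi Z\le Ze^{1-Z}\le1$, which proves (a).

If $a=p$, then $z=q_u$ and $h=0$, which is (b). For (c), each of $z,z^2,Z,\omega,h,\chi$ is bounded and Lipschitz in $a\in\D$, with absolute constants.
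\end{proof}

\subsection{Influences and Their Contraction}

A function $f$ of the configuration has a unique extension $\hat f$ to $\Aff^V$ that is affine in each node's argument. If $\pi=(\pi_u)_u$ consists of probability vectors, then $\hat f(\pi)$ is the mean of $f$ under the product distribution $\pi$. Let $\nabla_u\hat f$ be the derivative in the argument of $u$. It is a linear functional on $\Hyp$, and it does not depend on that argument.

Let $\zeta_u,\zeta_u',\zeta_u''$, for $u\in V$, be independent standard complex Gaussian vectors in $\Hyp$. We use two elementary facts. Distinct monomials in orthonormal coordinates of these vectors are orthogonal, and the monomial with multi-index $\alpha$ has second moment $\alpha!$. In particular, a polynomial in these vectors has mean equal to its value at $0$. We call this the \emph{mean value property}.

For $b\in\mathbb R^V$, let $\|b\|_\ell=(\frac1n\sum_u|b_u|^\ell)^{1/\ell}$. Define the \emph{influences} of $f$ and the associated seminorms by
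\[
I_u(f,x)=n\big(\E|\nabla_u\hat f(x+\zeta)|^2\big)^{1/2},\qquad[f]_\ell=\max_x\|I(f,x)\|_\ell,
\]
where the maximum is over configurations. For example, $[w\cdot p]_\ell\le|w|$ for every $w\in\mathbb R^k$.

\begin{lemma}\label{lem:basic}
Let $f$ be real-valued, let $\pi,\pi'$ be product distributions, and let $\ell\ge2$.
\begin{enumerate}
\item[(a)] $|\hat f(\pi)-\hat f(\pi')|\le[f]_\ell\,\big\|(|\pi_u-\pi_u'|)_u\big\|_{\ell/(\ell-1)}$. In particular, changing $F$ opinions changes $f$ by at most $\sqrt2\,\Gamma\,[f]_{1/\delta}/\sqrt n$, and $|K_af-K_{a'}f|\le O(|a-a'|)\,[f]_2$ pointwise.
\item[(b)] If $X\sim\pi$, then $\E e^{\beta(f(X)-\E f(X))}\le\exp(O(\beta^2[f]_2^2/n))$ for all real $\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The mean value property gives $n|\nabla_u\hat f(x)|\le I_u(f,x)$. The gradient at a product distribution is an average of gradients at configurations. Integrating along the segment from $\pi$ to $\pi'$ and applying H\"older's inequality gives the first claim of (a). The other two follow from $(F/n)^{1-\delta}\le\Gamma/\sqrt n$ and Lemma~\ref{lem:driven}(c).

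For (b) we use \cite[Theorem 6.7]{BLM}: if $f$ is a function of independent variables, $f_u$ is its infimum over the $u$th variable, and $\sum_u(f-f_u)^2\le v$ everywhere, then $\Pr[f-\E f>s]\le e^{-s^2/(2v)}$ for all $s>0$. This applies to both $f$ and $-f$ with $v=2[f]_2^2/n$. Two-sided sub-Gaussian tails give the stated bound.
\end{proof}

The next lemma is a chain rule for influences. It lets us treat the arguments $x_u,y_u,p$ of different nodes as independent variables. Set
\[
\rho=(1-\theta)^{-1/2},\qquad\Lambda=\sqrt{12k/\theta}=\Theta(k).
\]
Given a configuration $x$, let $\tau_u=2\Lambda$ if $|y_u|\le\sqrt\lambda$, and $\tau_u=2\sqrt\lambda\,\Lambda$ otherwise. Define the independent random points
\[
W_u=\big(x_u+\rho\zeta_u,\ \ y_u+2\lambda\Lambda\zeta_u',\ \ p+\tau_u\zeta_u''\big).
\]

\begin{lemma}\label{lem:chain}
Let $\Phi$ be a polynomial on $(\Aff\times\Hyp\times\Aff)^V$ that is affine in the first argument of each node, and let $f(x)=\Phi((x_u,y_u,p)_u)$ on configurations. Fix $x$. For $m=1,2,3$, let $\nabla_u^m\Phi$ be the derivative in the $m$th argument of node $u$, and let $A_u^m=n(\E|\nabla_u^m\Phi(W)|^2)^{1/2}$. Then
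\begin{align}
\|I(f,x)\|_2&\le\rho\|A^1\|_2+\Lambda\lambda\|A^2\|_2+\Lambda\|A^3\|_1,\label{eq:chain2}\\
I_v(f,x)&\le\rho A_v^1+\Lambda\sum_u(P+\Pi)_{uv}A_u^2+\Lambda\|A^3\|_1\qquad\text{for all }v.\label{eq:chainv}
\end{align}
\end{lemma}

\begin{proof}
For $s,s'\in\Hyp^V$, let $\bar s'=\frac1n\sum_us_u'$ and
\[
\Theta(s,s')=\Phi\Big(\big(x_u+s_u,\ y_u+((P-\Pi)s')_u,\ p+\bar s'\big)_u\Big).
\]
Then $\Theta(s,s)=f(x+s)$ whenever $x+s$ is a configuration.

\emph{Step 1: from $\hat f$ to $\Theta$.} Consider a single node $v$. Take the polynomials $\gamma(s,s')$ on $\Hyp^2$ that are affine in $s$, with the norm $\|\gamma\|^2=\E|\gamma(\rho\zeta_v,\Lambda\zeta_v')|^2$. Let $J_v\gamma$ be the affine function of $s$ that equals $\gamma(s,s)$ at the $k$ points where $x_v+s$ is a unit coordinate vector. Give it the norm $\|J_v\gamma\|^2=\E|J_v\gamma(\zeta_v)|^2$. We claim that $J_v$ is a contraction.

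The map $J_v$ fixes constants and preserves the value at $0$, so it suffices to treat $\gamma(0,0)=0$. Write $\gamma=\gamma_0+\gamma_1$, where $\gamma_0$ is linear in $s$ alone and every monomial of $\gamma_1$ involves $s'$. The two parts are orthogonal, and $\|J_v\gamma_0\|=\|\gamma_0\|/\rho$. At each of the $k$ points we have $|s|^2\le2$. Cauchy--Schwarz over the monomials gives
\[
|\gamma_1(s,s)|^2\le\|\gamma_1\|^2\Big(1+\frac{|s|^2}{\rho^2}\Big)\big(e^{|s|^2/\Lambda^2}-1\big)\le\frac{12}{\Lambda^2}\|\gamma_1\|^2 .
\]
If $b\in\mathbb C^k$ lists these $k$ values of $\gamma_1$, then $J_v\gamma_1(s)=b\cdot s$. So $\|J_v\gamma_1\|^2\le|b|^2\le\theta\|\gamma_1\|^2$. Altogether
\[
\|J_v\gamma\|\le\sqrt{1-\theta}\,\|\gamma_0\|+\sqrt\theta\,\|\gamma_1\|\le\|\gamma\|,
\]
as claimed.

The tensor product of the $J_v$ is therefore a contraction. It maps $\Theta$ to $\hat f(x+\cdot)$, and it commutes with deleting the monomials that do not involve a given node $v$. After this deletion, the squared norm of $\hat f(x+\cdot)$ is $I_v(f,x)^2/n^2$. Hence
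\begin{equation}\label{eq:step1}
I_v(f,x)^2/n^2\le\rho^2\,\E|\nabla_{s_v}\Theta(\rho\zeta,\Lambda\zeta')|^2+\Lambda^2\,\E|\nabla_{s_v'}\Theta(\rho\zeta,\Lambda\zeta')|^2,
\end{equation}
because the right side counts the squared norm of each monomial of $\Theta$ as many times as its degree in $(s_v,s_v')$.

\emph{Step 2: making the nodes independent.} We have
\begin{equation}\label{eq:step2}
\nabla_{s_v}\Theta=\nabla_v^1\Phi,\qquad\nabla_{s_v'}\Theta=\sum_u(P-\Pi)_{uv}\nabla_u^2\Phi+\frac1n\sum_u\nabla_u^3\Phi .
\end{equation}
In~\eqref{eq:step1}, these derivatives of $\Phi$ are evaluated at the point $W^0$ with
\[
W_u^0=\big(x_u+\rho\zeta_u,\ y_u+\Lambda((P-\Pi)\zeta')_u,\ p+\Lambda\bar\zeta'\big).
\]
Consider the linear map
\[
U:\ s'\mapsto\Big(\frac{((P-\Pi)s')_u}{2\lambda},\ \frac{\Lambda\bar s'}{\tau_u}\Big)_u .
\]
By~\eqref{eq:y}, at most $\lambda n$ nodes have $|y_u|>\sqrt\lambda$. So $\|U\|^2\le\frac14+\frac1n\sum_u\Lambda^2/\tau_u^2\le\frac34$. A standard complex Gaussian in $(\Hyp^2)^V$ can thus be written as $U\zeta'$ plus an independent circularly symmetric Gaussian with covariance $\mathrm{Id}-UU^*$. In other words, $W$ is distributed as $W^0$ plus an independent Gaussian of this kind. The mean value property and Jensen's inequality give
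\[
\E|\nabla_u^m\Phi(W^0)|^2\le\E|\nabla_u^m\Phi(W)|^2=(A_u^m/n)^2 .
\]

Now insert~\eqref{eq:step2} into~\eqref{eq:step1} and use the triangle inequality. This gives~\eqref{eq:chainv}. For~\eqref{eq:chain2}, sum over $v$ and apply $\|P-\Pi\|\le\lambda$ to the first sum in~\eqref{eq:step2} before taking expectations.
\end{proof}

\begin{lemma}\label{lem:contract}
For all $a\in\D$, all $f$ and all $i$,
\begin{gather*}
[K_af]_2\le r[f]_2,\qquad[K_af]_{1/\delta}\le r[f]_{1/\delta}+O(k^{9/2})[f]_2,\\
[R_i]_2=O(\lambda k^3),\qquad[R_i]_{1/\delta}=O(\lambda^{2\delta}k^3).
\end{gather*}
\end{lemma}

\begin{proof}
Fix a configuration $x$. For a random variable $Y$, write $Y\lesssim b$ if $(\E|Y|^m)^{1/m}=O_m(b)$ for every fixed $m$. By H\"older's inequality, such bounds can be multiplied.

\emph{Estimates at one node.} Write $W_u=(x',y',p')$. Primed quantities are evaluated at $W_u$, and unprimed ones at $(x_u,y_u,p)$. Let $\beta_u=|y_u|+\lambda k^{3/2}$, so that $\beta_u=O(1)$ and $\|\beta\|_2=O(\lambda k^{3/2})$. A standard Gaussian in $\Hyp$ is $\lesssim\sqrt k$. Hence, by the choice of $\tau_u$,
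\[
x'\lesssim\sqrt k,\qquad y'-y_u\lesssim\lambda k^{3/2},\qquad p'-p\lesssim k^{3/2},\qquad|y_u|\,|p'-p|\lesssim\sqrt\lambda\,k^{3/2}.
\]
It follows that $z'^2-z^2$, $Z'-Z$ and $\omega'-\omega$ are all $\lesssim\lambda k^{3/2}$, and that $Z'-Q'\lesssim k^3$. Since $|\omega|=O(|y_u|)$, we also get $\omega'\lesssim\beta_u$ and $(Q'-Q)\omega\lesssim\sqrt\lambda\,k^3$. Therefore
\[
h'-h=(Z'-Q')(\omega'-\omega)+(Z'-Z)\omega-(Q'-Q)\omega\lesssim\sqrt\lambda\,k^3 .
\]
The right side is at most $1$, and $\chi$ is a fixed polynomial in $h$. So $h'\lesssim1$, and both $\chi'-\chi$ and $\chi'Z'-\chi Z$ are $\lesssim\sqrt\lambda\,k^3$.

Let $\pi_u=\Psi_a(x_u,y_u,p)$ and $\varphi_u=\Psi_a(W_u)-\pi_u\in\Hyp$. The $\varphi_u$ are independent, and they have mean zero by the mean value property. The estimates above give
\[
\varphi_u-(1-\chi Z)\rho\zeta_u\lesssim\sqrt\lambda\,k^{7/2}\le\sqrt c/k .
\]
By Lemma~\ref{lem:driven}(a), $0\le(1-\chi Z)\rho\le1-\theta/2$. So, for small $c$,
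\begin{equation}\label{eq:cov}
\E|L(\varphi_u)|^2\le\E|L(\zeta_u)|^2\qquad\text{for every linear functional $L$ on }\Hyp .
\end{equation}

Let $D_1,D_2,D_3$ be the operator norms of the derivatives of $\Psi_a$ at $W_u$ in its three arguments. The first derivative is $1-\chi'Z'$ times the identity. The derivative of $h$ in $y$ is $\lesssim k^3$. Its derivative in $p$ is $-2\omega'(p'+y')\lesssim k^{3/2}\beta_u$. Together with $x'\lesssim\sqrt k$, this yields
\begin{equation}\label{eq:D}
\rho\,(\E D_1^2)^{1/2}\le1-\theta/2+O(\sqrt\lambda\,k^3),\qquad D_2\lesssim k^{7/2},\qquad D_3\lesssim k^2\beta_u .
\end{equation}

\emph{The bounds on $K_af$.} Apply Lemma~\ref{lem:chain} to $\Phi(W)=\hat f((\Psi_a(W_u))_u)=\hat f(\pi+\varphi)$, which represents $K_af$. Let $X'\sim\pi$ and $b_u=\E I_u(f,X')$. Then $\|b\|_\ell\le[f]_\ell$ for all $\ell\ge2$.

For a fixed configuration $X'$, expand $\nabla_u\hat f(X'+\varphi)$ as a sum, over sets of nodes, of multilinear forms in the $\varphi_v$. Different sets give orthogonal terms. By~\eqref{eq:cov}, replacing each $\varphi_v$ by $\zeta_v$, one node at a time, cannot decrease the second moment of a term. Moreover, $\nabla_u\hat f(\pi+\varphi)$ is the average of $\nabla_u\hat f(X'+\varphi)$ over $X'\sim\pi$. Hence
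\[
n\big(\E|\nabla_u\hat f(\pi+\varphi)|^2\big)^{1/2}\le b_u .
\]
This gradient is independent of $W_u$, so $A_u^m\le(\E D_m^2)^{1/2}b_u$. By~\eqref{eq:D} and Cauchy--Schwarz,
\[
\rho A_u^1\le(1-\theta/3)\,b_u,\qquad A_u^2=O(k^{7/2})\,b_u,\qquad\|A^3\|_1=O(\lambda k^{7/2})\,\|b\|_2 .
\]
Now~\eqref{eq:chain2} gives $[K_af]_2\le(1-\theta/3+O(\lambda k^{9/2}))[f]_2\le r[f]_2$.

For the second bound, write $P+\Pi=(P-\Pi)+2\Pi$ in~\eqref{eq:chainv}. The transpose of $P-\Pi$ has norm at most $\lambda$ on $\ell_2$ and at most $2$ on $\ell_\infty$. By the Riesz--Thorin theorem, its norm on $\ell_{1/\delta}$ is at most $2\lambda^{2\delta}$. Therefore
\[
[K_af]_{1/\delta}\le\big(1-\theta/3+O(\lambda^{2\delta}k^{9/2})\big)[f]_{1/\delta}+O(k^{9/2})[f]_2,
\]
and the first factor is at most $r$.

\emph{The bounds on $R_i$.} Apply Lemma~\ref{lem:chain} to~\eqref{eq:R}, where the $u$th summand uses the three arguments of node $u$. A single coordinate satisfies $x_i'\lesssim1$, while $y'\lesssim\beta_u$ and $p'\lesssim k^{3/2}$. So
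\[
A_u^1=O(k^{3/2}\beta_u),\qquad A_u^2=O(k^{3/2}),\qquad A_u^3=O(\beta_u).
\]
Then~\eqref{eq:chain2} gives $[R_i]_2=O(\lambda k^3)$, and~\eqref{eq:chainv} gives $I_v(R_i,x)=O(k^3)$ for all $v$. The last claim follows from $\|I\|_{1/\delta}\le\|I\|_2^{2\delta}\|I\|_\infty^{1-2\delta}$.
\end{proof}

\subsection{Property (P2)}

The true process is driven by its own trajectory $p(X_t)$. This trajectory is random, whereas our martingale argument needs the driving sequence in advance. A union bound over all trajectories would cost a factor depending on $n$, which a constant $\lambda$ cannot absorb. We therefore describe a trajectory by its rounded prediction errors. Their average size turns out to be bounded in terms of $k$ and $\Gamma$ alone.

\begin{proof}[Proof of Lemma~\ref{lem:P2}]
In both cases of the lemma, $X_0$ has a product distribution. For a sequence $a=(a_0,\dots,a_T)$ in $\D$, let
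\[
M_t^a(f)=\E\big[(K_{a_0}\cdots K_{a_{t-1}}f)(X_0)\big].
\]
This is the mean of $f$ at time $t$ in the process driven by $a$, with no adversary.

\emph{Step 1: codes and tests.} A \emph{code} is a sequence $d=(d_0,\dots,d_T)$ of vectors in $\mathbb Z^k$. Let $S(d)$ be the sum of the absolute values of all its entries. A code determines a sequence $a$ recursively: $a_t$ is the point of $\D$ nearest to $M_t^a(p)+d_t/\sqrt n$.

A \emph{test} is a sequence $(f_0,\dots,f_T)$ of one of two types. For each type we fix numbers $L\le L'$ with $[f_t]_2\le L$ and $[f_t]_{1/\delta}\le L'$.
\begin{itemize}
\item Type 1: $f_t=w_t\cdot p$ with $w_t\in\{-1,0,1\}^k$. Here $L=L'=\sqrt k$.
\item Type 2: $f_t=w_tR_{ij}$ with $w_t\in\{-1,0,1\}$, for a fixed pair $i,j$. Here $L=O(\lambda k^3)$ and $L'=O(\lambda^{2\delta}k^3)$.
\end{itemize}
Fix a code and a test. Define $G_{T+1}=0$ and $G_t=f_t+K_{a_t}G_{t+1}$. Since $1/(1-r)=O(k)$, Lemma~\ref{lem:contract} gives
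\[
[G_t]_2=O(kL),\qquad[G_t]_{1/\delta}=O(k^{13/2}L').
\]
Let $K$ be the transition operator of a true round without the adversary. Telescoping gives
\begin{align}
\sum_{t\le T}\big(f_t(X_t)-M_t^a(f_t)\big)=N&+\sum_{t<T}\big(G_{t+1}(X_{t+1})-G_{t+1}(\widetilde X_{t+1})\big)\notag\\
&+\sum_{t<T}(K-K_{a_t})G_{t+1}(X_t),\label{eq:tele}
\end{align}
where
\[
N=G_0(X_0)-\E G_0(X_0)+\sum_{t<T}\big(G_{t+1}(\widetilde X_{t+1})-KG_{t+1}(X_t)\big).
\]
The functions $G_t$ are deterministic. Given the history, $\widetilde X_{t+1}$ has a product distribution, whatever the adversary does. So $N$ is a sum of martingale differences to which Lemma~\ref{lem:basic}(b) applies. Except with probability $e^{-S(d)-10kT}$,
\begin{equation}\label{eq:N}
\sqrt n\,N\le O(kL)\sqrt{T\,(S(d)+kT)} .
\end{equation}
There are at most $2k^23^{k(T+1)}$ tests, and $\sum_de^{-S(d)}\le3^{k(T+1)}$. Thus, with probability at least $1-e^{-kT}\ge1-n^{-3}$, inequality~\eqref{eq:N} holds for all codes and tests at once. Assume this from now on.

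\emph{Step 2: the code of the actual trajectory.} For $t\le t^*$, let $d_t$ be the vector $\sqrt n\,(p(X_t)-M_t^a(p))$ rounded to integers. This is a valid recursion, because $M_t^a$ depends only on $a_0,\dots,a_{t-1}$. Put $d_t=0$ for $t>t^*$. Projection onto $\D$ does not increase distances, so
\begin{equation}\label{eq:track}
|a_t-p(X_t)|\le\sqrt{k/n}\qquad\text{for }t\le t^* .
\end{equation}

Consider a test with $f_t=0$ for $t>t^*$. Then $G_{t+1}=0$ for $t\ge t^*$. For $t<t^*$, the operators $K$ and $K_{p(X_t)}$ agree at $X_t$, by Lemma~\ref{lem:driven}(b). We bound the two sums on the right of~\eqref{eq:tele} by Lemma~\ref{lem:basic}(a) and~\eqref{eq:track}. With~\eqref{eq:N}, this gives
\begin{equation}\label{eq:uniform}
\sqrt n\sum_{t\le t^*}\big(f_t(X_t)-M_t^a(f_t)\big)\le O\Big(kL\sqrt{T\,(S(d)+kT)}+k^{13/2}L'\,\Gamma T\Big).
\end{equation}

First take the test of type 1 in which $w_t$ lists the signs of $p(X_t)-M_t^a(p)$. We get
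\[
S(d)\le k(T+1)+O\Big(k^{3/2}\sqrt{T\,(S(d)+kT)}+k^7\Gamma T\Big),
\]
and hence $S(d)=O(k^7\Gamma T)$. Next take the test of type 2 in which $w_t$ is the sign of $R_{ij}(X_t)-M_t^a(R_{ij})$. By~\eqref{eq:uniform} and~\eqref{eq:hyp},
\begin{equation}\label{eq:fluct}
\sum_{t\le t^*}\big|R_{ij}(X_t)-M_t^a(R_{ij})\big|\le O\big(\lambda^{2\delta}\Gamma k^{19/2}\big)\frac T{\sqrt n}\le O(c)\,k^{-2}\frac T{\sqrt n}.
\end{equation}

\emph{Step 3: symmetry.} Obtain $\bar a_s\in\D$ from $a_s$ by replacing coordinates $i$ and $j$ by their average. By~\eqref{eq:track}, $|a_s-\bar a_s|\le|\Delta_s|+\sqrt{k/n}$ for $s\le t^*$. We exchange the operators $K_{a_s}$ for $K_{\bar a_s}$ one at a time. Markov operators do not increase the maximum norm, so Lemmas~\ref{lem:basic}(a) and~\ref{lem:contract} give, for $t\le t^*$,
\begin{equation}\label{eq:response}
\big|M_t^a(R_{ij})-M_t^{\bar a}(R_{ij})\big|\le O(\lambda k^3)\sum_{s<t}r^{t-s}|\Delta_s|+O\big(\lambda k^{9/2}/\sqrt n\big).
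\end{equation}

Each $K_{\bar a_s}$ commutes with exchanging opinions $i$ and $j$. So the function $f=K_{\bar a_0}\cdots K_{\bar a_{t-1}}R_{ij}$ changes sign under this exchange, as $R_{ij}$ does. By Lemma~\ref{lem:basic}(a), any two of its values differ by at most $\sqrt2\,[f]_2=O(\lambda k^3r^t)$. Hence $|f|\le r^t$ everywhere, and $|M_t^{\bar a}(R_{ij})|\le r^t$. If the initial opinions are independent and uniform, then $M_t^{\bar a}(R_{ij})=0$ by symmetry.

The lemma follows, with $e_t$ equal to the $t$th summand in~\eqref{eq:fluct} plus the last term of~\eqref{eq:response}.
\end{proof}

\subsection{Property (P3)}\label{sec:P3}

\begin{proof}[Proof of Lemma~\ref{lem:P3}]
Fix $i\ne j$. Let $\mathcal E$ be the event that (P1) and (P2) hold and that $i$ and $j$ are strong at all times $0,\dots,T$. We show that $\Pr[\mathcal E]\le2n^{-5}$. A union bound over pairs then completes the proof. Whenever both opinions are strong, $g_t\ge\mu_t/2\ge1/(2k)$. On $\mathcal E$ we have $t^*=T$. Let $\mathcal I=\{T_1,\dots,2T_1-1\}$.

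\emph{Step 1: on $\mathcal E$, the residual is negligible during $\mathcal I$.} Put $w_t=r^{\operatorname{dist}(t,\mathcal I)/2}$ and $B=\sum_{t<T}w_t|\Delta_t|$. We have $w_t\le r^{-|t-s|/2}w_s$ for all $s,t$. Also, $w_T$ and all $w_tr^t$ are at most $r^{T_1/2}\le n^{-2}$. So (P2) gives
\begin{equation}\label{eq:weighted}
\sum_{t<T}w_t|R_{ij}(X_t)|\le O(c)\,k^{-3}B+O(c)\,k^{-2}\,T/\sqrt n .
\end{equation}
Let $\epsilon_t\in\{-1,1\}$ satisfy $\epsilon_t\Delta_t=|\Delta_t|$, with $\epsilon_t=1$ if $\Delta_t=0$. By~\eqref{eq:gap},
\[
|\Delta_{t+1}|\ge\Big(1+\frac1{2k}\Big)|\Delta_t|+\epsilon_t\xi_{t+1}-|R_{ij}(X_t)|-\frac{2F}n .
\]
By Hoeffding's lemma, the conditional mean of $e^{\beta\xi_{t+1}}$ is at most $e^{\beta^2/(2n)}$. So $\sum_{t<T}w_t\epsilon_t\xi_{t+1}\ge-T/\sqrt n$, except with probability $e^{-T/2}\le n^{-5}$.

Multiply the last displayed inequality by $w_t$ and sum over $t<T$. The left side is at most $r^{-1/2}(B+w_T)$, and $r^{-1/2}\le1+1/(8k)$. Using~\eqref{eq:weighted} and $F\le\sqrt n$, we obtain $B/(4k)=O(T/\sqrt n)$. Substituting this back into~\eqref{eq:weighted} gives
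\begin{equation}\label{eq:small}
\sum_{t\in\mathcal I}|R_{ij}(X_t)|\le O(c)\,k^{-2}\,T/\sqrt n .
\end{equation}

\emph{Step 2: the size of the noise.} Condition on a history in which both opinions are strong at time $t$, and drop the time indices. Let $v$ be the variance of $\xi$. We claim that
\begin{equation}\label{eq:v}
\frac{\mu^2}{32n}\le v\le\frac{12\mu^2}n .
\end{equation}
The upper bound follows from~\eqref{eq:var}. For the lower bound, at least $3n/7$ nodes do not hold $i$, and at most $64\lambda^2k^2n\le n/7$ nodes have $|y_u|>\mu/8$. So at least $2n/7$ nodes do not hold $i$ and have $\mu/2\le q_{u,i}\le3/4$. Such a node contributes $1$ to $n(p_i-p_j)$ with probability $q_{u,i}^2$, and at most $0$ otherwise. Its contribution has variance at least $q_{u,i}^2(1-q_{u,i}^2)\ge7\mu^2/64$. This proves~\eqref{eq:v}.

The noise is a sum of independent centered terms of absolute value at most $2/n$. Hence $\E e^{\beta\xi}\le e^{\beta^2v}$ for $|\beta|\le n/2$. By~\eqref{eq:v} we may take $\beta=\pm v^{-1/2}$, which gives $\E|\xi|^3=O(v^{3/2})$.

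\emph{Step 3: a potential.} Let $\phi_\sigma(z)=\frac12\log(z^2+\sigma^2)$ and $\sigma_t^2=C_0\mu_t/n$, for a large absolute constant $C_0$. We have $|\phi_\sigma'|\le1/\sigma$ and $|\phi_\sigma'''|=O(\sigma^{-3})$. The gain in potential, ignoring the residual and the adversary, is
\[
Y_{t+1}=\phi_{\sigma_t}\big((1+g_t)\Delta_t+\xi_{t+1}\big)-\phi_{\sigma_t}(\Delta_t).
\]
Keep the conditioning of Step 2. Put $m=(1+g)\Delta$ and $\vartheta=m^2/(m^2+\sigma^2)$. Then
\begin{gather*}
\phi_\sigma(m)-\phi_\sigma(\Delta)\ge\frac\vartheta2\big(1-(1+g)^{-2}\big)\ge\frac{\vartheta\mu}4,\\
\phi_\sigma''(m)=\frac{(1-\vartheta)(1-2\vartheta)}{\sigma^2}\ge\frac{1-3\vartheta}{\sigma^2}.
\end{gather*}
By~\eqref{eq:v}, $\mu/(32C_0)\le v/\sigma^2\le12\mu/C_0$. For large $C_0$, Taylor's theorem gives
\[
\E Y\ge\frac{\vartheta\mu}4+\frac{(1-3\vartheta)v}{2\sigma^2}-O\big((v/\sigma^2)^{3/2}\big)\ge\frac v{4\sigma^2}.
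\]
Let $(\xi',Y')$ be an independent copy of $(\xi,Y)$. By Jensen's inequality and symmetry,
\[
\E e^{-(Y-\E Y)/16}\le\E\cosh\frac{Y-Y'}{16}\le\E\cosh\frac{\xi-\xi'}{16\sigma}\le e^{v/(128\sigma^2)} .
\]
So $\E e^{-Y/16}\le e^{-v/(128\sigma^2)}\le e^{-\kappa\mu}$, where $\kappa=1/(4096C_0)$. We now fix $\eta=\kappa$.

The running product of the factors $e^{\kappa\mu_t-Y_{t+1}/16}$, started at $T_1$ and stopped when $i$ or $j$ is weak, is a supermartingale. By Markov's inequality, on $\mathcal E$ and outside an event of probability $n^{-5}$,
\begin{equation}\label{eq:gain}
\sum_{t\in\mathcal I}Y_{t+1}\ge16\kappa\sum_{t\in\mathcal I}\mu_t-80\log n .
\end{equation}

\emph{Step 4: putting things together.} By (P1), $\sigma_{t+1}^2\ge(1-\eta\mu_t)\sigma_t^2$. Together with~\eqref{eq:gap} and $1/\sigma_t\le\sqrt{nk}$, this gives
\[
\phi_{\sigma_{t+1}}(\Delta_{t+1})-\phi_{\sigma_t}(\Delta_t)\ge Y_{t+1}-\eta\mu_t-\sqrt{nk}\,\big(|R_{ij}(X_t)|+2F/n\big).
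\]
Sum over $t\in\mathcal I$. By~\eqref{eq:small} and $F\le c\sqrt n/k^{1.5}$, the last terms add up to $O(c)\,T_1/k$. By~\eqref{eq:gain} and $\mu_t\ge1/k$, the potential rises by at least $14\kappa T_1/k-80\log n$. But it always lies in $[-\log n,1]$. For large $C_1$ this is a contradiction. So $\mathcal E$ is contained in the union of the two exceptional events of Steps 1 and 3.
\end{proof}

\appendix
\section{Missing Details of the Analysis}\label{app}

\subsection{Properties (P1) and (P4)}

\begin{proof}[Proof of Lemma~\ref{lem:P1}]
We have $|R_i|+F/n\le5c/k^2\le\eta\mu^2/2$. By~\eqref{eq:var} and Bernstein's inequality, $p_i(\widetilde X_{t+1})$ deviates from its mean by more than $\eta\mu^2/2$ with probability at most $2\exp(-\Omega(\eta^2\mu^2n))$. This is at most $n^{-6}$, because $\mu^2n\ge n/k^2\ge c^{-2}\log n$. Now~\eqref{eq:mean} and a union bound give~\eqref{eq:P1}.

Applying~\eqref{eq:P1} to a largest opinion gives
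\begin{equation}\label{eq:mu}
\mu_{t+1}\ge\mu(1+\mu-\Sigma_2)-\eta\mu^2\ge\mu(1-\eta\mu).
\end{equation}
The map $z\mapsto z(1+z-\Sigma_2)$ is increasing for $z\ge0$. So if $i$ is weak, then
\[
p_i(X_{t+1})\le\tfrac34\mu(1+\mu-\Sigma_2)-\tfrac3{16}\mu^2+\eta\mu^2\le\tfrac34\mu_{t+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:P4}]
Assume (P1). All other opinions stay weak, so $\Sigma_2\le\mu^2+\frac34\mu(1-\mu)$. While $\mu\le9/10$, inequality~\eqref{eq:mu} gives
\[
\mu_{t+1}\ge\mu+\mu^2\Big(\frac{1-\mu}4-\eta\Big)\ge\mu\Big(1+\frac1{50k}\Big).
\]
Hence $\mu$ exceeds $9/10$ within $O(k\log k)$ rounds.

Now let $b$ be the indicator vector of the nodes that do not hold the leading opinion, and suppose that there are $\nu n\le n/10$ of them. Such a node $u$ fails to adopt the leading opinion with probability at most $2(Pb)_u$. Any other node $u$ abandons it with probability at most $(Pb)_u^2$. The expected fraction of dissenting nodes after the update is therefore at most
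\[
\frac1n\sum_u\big(2b_u(Pb)_u+(Pb)_u^2\big)\le2(\nu^2+\lambda\nu)+\nu^2+\lambda^2\nu\le\nu/3 .
\]
By a Chernoff bound, with probability $1-n^{-6}$ their number after the adversary's move is at most $\nu n/2+F+O(\log n)$, which is at most $n/10$. Iterating, w.h.p.\ it falls to $O(F+\log n)$ within $O(\log n)$ rounds and stays there until time $n^2$.

Let $F=0$. On the event that the dissenting fraction has stayed at most $1/10$, the expected number of dissenting nodes after $s$ of these rounds is at most $3^{-s}n$. Markov's inequality with $s=\lceil4\log n\rceil$ finishes the proof.
\end{proof}

\subsection{The Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Let $\beta=(\log n)/\sqrt n$. Let $H_t$ be the largest value of $|\Delta_s|$ over all pairs of opinions and all $s\le t$. By Hoeffding's inequality, w.h.p.\ $H_0\le\beta$, and $|\xi_t|\le\beta$ for all pairs and all $t\le T$. Assume this and (P2).

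Suppose that $t<T$ and $H_t\le1/(4k)$. Then $\mu_s\le5/(4k)\le5/8$ for all $s\le t$. So $t\le t^*$ and $|1+g_t|\le1+3/k$. Property (P2), in its version without $r^t$, gives $|R_{ij}(X_t)|\le H_t/k+\beta$. By~\eqref{eq:gap},
\[
H_{t+1}\le(1+4/k)H_t+2\beta .
\]
By induction, $H_t\le k\beta e^{4t/k}$ for as long as this bound is at most $1/(4k)$. For $t\le(k\log n)/100$ the bound is at most $kn^{-0.46}\log n$, which is below $1/(4k)$ because $k\le n^{1/5}$. Consensus would require $H_t=1$.

(b) Split the nodes into $k$ blocks of equal size. With probability $\lambda=5/\sqrt k$, a sample is uniform in the node's own block. Otherwise it is uniform in $V$. This network has $\|P-\Pi\|=\lambda$. Initially, block $i$ holds opinion $i$.

Call a configuration \emph{separated} if, for all $j\ne i$, opinion $j$ has share at most $1/(2k)$ in block $i$. In such a configuration, a node $u$ of block $i$ has $q_{u,i}\ge\lambda/2$, and $q_{u,j}\le3/(2k)$ for $j\ne i$. So the expected share of $j$ in block $i$ after one round is at most
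\[
\frac1{2k}\Big(1-\frac{25}{4k}\Big)+\frac9{4k^2}=\frac1{2k}-\frac7{8k^2}.
\]
By Hoeffding's inequality for the $n/k$ nodes of the block, this share exceeds $1/(2k)$ with probability at most $e^{-n/k^5}$. A separated configuration is not a consensus, so a union bound over pairs and rounds proves the claim.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ba} V.~Bargmann. On a Hilbert space of analytic functions and an associated integral transform, Part I. \emph{Comm. Pure Appl. Math.} 14, 1961.
\bibitem{BCNPT} L.~Becchetti, A.~Clementi, E.~Natale, F.~Pasquale and L.~Trevisan. Stabilizing consensus with many opinions. \emph{SODA}, 2016.
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.
\bibitem{CER} C.~Cooper, R.~Els\"asser and T.~Radzik. The power of two choices in distributed voting. \emph{ICALP}, 2014.
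\bibitem{CRRS} C.~Cooper, T.~Radzik, N.~Rivera and T.~Shiraga. Fast plurality consensus in regular expanders. \emph{DISC}, 2017. arXiv:1605.08403.
\bibitem{CNS} E.~Cruciani, E.~Natale and G.~Scornavacca. Distributed community detection via metastability of the 2-Choices dynamics. \emph{AAAI}, 2019.
\bibitem{DA} N.~D'Archivio. Consensus time in 3-Majority and 2-Choices is determined by the maximum initial opinion density. arXiv:2606.11778, 2026.
\bibitem{DGMSS} B.~Doerr, L.~A.~Goldberg, L.~Minder, T.~Sauerwald and C.~Scheideler. Stabilizing consensus with the power of two choices. \emph{SPAA}, 2011.
\bibitem{Fr} J.~Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem. Amer. Math. Soc.} 195, 2008.
\bibitem{GL} M.~Ghaffari and J.~Lengler. Tight analysis for the 3-majority consensus dynamics. arXiv:1705.05583, 2017. Conference version: Nearly-tight analysis for 2-choice and 3-majority consensus dynamics, \emph{PODC}, 2018.
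\bibitem{KV} C.~Kipnis and S.~R.~S.~Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.} 104, 1986.
\bibitem{MST} I.~Marcovici, M.~Sablik and S.~Taati. Ergodicity of some classes of cellular automata subject to noise. arXiv:1712.05500, 2017.
\bibitem{SS20} N.~Shimizu and T.~Shiraga. Quasi-majority functional voting on expander graphs. \emph{ICALP}, 2020. arXiv:2002.07411.
\bibitem{SS25} N.~Shimizu and T.~Shiraga. 3-Majority and 2-Choices with many opinions. \emph{PODC}, 2025. arXiv:2503.02426.
\bibitem{Sz} A.-S.~Sznitman. Topics in propagation of chaos. \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX}, Springer, 1991.
\end{thebibliography}

\end{document}
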